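# Statistical Minimax Limits for Measuring Task Similarity in Linear Binary Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Whether a source task can help a target task depends on how similar the two are, and this similarity has to be inferred from scarce labels. We determine how many labels this takes in linear binary classification. For Gaussian features we find, up to numerical constants, the best accuracy with which the transfer distance can be measured. The result covers all source and target sample sizes, all distances up to 1/2, and all levels of logistic noise between zero and one, and a linear-time estimator attains it. In particular, the distance can be measured consistently exactly when both sample sizes diverge and their product dominates the dimension $d$, so neither task has to be learnable. We then show that this saving disappears for general features, even with unlimited unlabeled data. Under an explicit feature distribution, $d^{1-o(1)}$ labels cannot distinguish identical tasks from tasks that disagree on 99% of inputs. Training on one task and validating on the other is therefore optimal in the worst case, up to a factor $d^{o(1)}$.**

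## I. Introduction

A classifier for a *target* task with few labels is often trained with the help of data from a related *source* task. The theory of this practice is stated in terms of a distance between the two tasks: a close source reduces the target error, and a distant one does not. The distance is itself unknown, so the theory can guide a decision only to the extent that the distance can be measured.

For linear classifiers, [1] proposes a transfer distance which, for Gaussian features, is the probability that the two Bayes classifiers disagree. Its experiments evaluate this distance by training a classifier on each task. That procedure needs enough target labels to learn the target, and then little remains to be transferred. Can two tasks be compared when neither can be learned? How far can source labels replace target labels in the comparison? Do the answers depend on the feature distribution, even when that distribution is known?

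We answer these questions with two theorems. The first gives the minimax accuracy of measuring the transfer distance for Gaussian features, with no logarithmic gaps. This accuracy is polynomially better in the dimension than the accuracy of learning, and it has three regimes according to the size of the distance. The second theorem shows that no such polynomial saving is available for general features. There is a fully known feature distribution under which comparing two tasks takes almost as many labels as learning one of them.

## II. Prior Works

[1], [2] derive minimax lower bounds on the target error in terms of a transfer distance that is taken as given. [3] bounds the target error using a discrepancy that can be estimated from unlabeled data, together with a term that depends on the labels of both tasks. When the tasks share their feature distribution, as they do here, only the latter term separates them. [4] obtains minimax rates in terms of transfer exponents. [5], [6] propose similarity scores computed from fitted models.

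The accuracy of learning one task from $n$ Gaussian samples at noise level $\sigma\le1$ is studied in [7]–[9]. Up to logarithmic factors it is $d/n+\sqrt{\sigma d/n}$ for $n\ge d$. [10], [11] show that quadratic statistics estimate the signal strength of one task from about $\sqrt d$ samples, and [12] estimates the correlation of two sparse regression vectors. [13]–[15] test whether a function is a halfspace from about $\sqrt d\,\mathrm{poly}(1/\varepsilon)$ Gaussian samples. Closest to our first result, [14] includes a subroutine of similar cost that checks whether two halfspaces are aligned. The $\sqrt d$ scaling at constant accuracy is thus known. To our knowledge, the sharp dependence on accuracy, distance, noise and the two sample sizes is new. [16] studies unequal sample sizes for discrete distributions.

[17], [18] prove nearly linear or linear lower bounds for testing whether one function is a halfspace under an *unknown* feature distribution. In our second result the distribution is known, and both functions are promised to be halfspaces.

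We borrow several ideas. Our estimator uses the update of binary iterative hard thresholding [19] inside a quadratic statistic of the kind in [10], [11]. Random perturbations of a null hypothesis are standard in minimax testing [20]. Lifting a moment-matching function of a hidden direction to monomial features comes from statistical query lower bounds [21].

## III. Problem Formulation

### A. Transfer Learning Model

We observe $n_S\ge1$ source samples and $n_T\ge1$ target samples, all independent. The tasks have unit parameters $\theta_S,\theta_T\in\mathbb R^d$ and share a feature distribution $\mu$. A sample from the task with parameter $\theta$ is
$$x\sim\mu,\qquad y=\operatorname{sign}(\theta^Tx+\sigma\zeta),\tag{1}$$
where $\zeta$ is an independent standard logistic variable and $\operatorname{sign}(0)=1$. The noise level $\sigma\in[0,1]$ is known and common to both tasks. The model of [1] has $\mu=\mathcal N(0,I_d)$ and $\sigma=1$. The Bayes classifier is $C_\theta(x)=\operatorname{sign}(\theta^Tx)$.

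**Definition 1.** *(Transfer distance) The distance between the tasks is*
$$\rho=\rho(\theta_S,\theta_T):=\mu\{x:C_{\theta_S}(x)\ne C_{\theta_T}(x)\}.$$

For $\mu=\mathcal N(0,I_d)$ this equals $\frac1\pi\arccos(\theta_S^T\theta_T)$, the distance of [1]. For other distributions we keep the disagreement probability, because the angle depends on the choice of coordinates.

### B. Minimax Framework

A possibly randomized test *distinguishes* two hypotheses if it answers correctly with probability at least $0.9$ for every pair $(\theta_S,\theta_T)$ in either of them.

**Definition 2.** *(Minimax resolution) The resolution $\varepsilon^*(\Delta)$ is the infimum of all $\varepsilon>0$ for which some test distinguishes $\rho\le\Delta$ from $\rho\ge\Delta+\varepsilon$.*

The problem is symmetric in the two tasks, so we assume $n_S\ge n_T$ and write $N=n_S$ and $n=n_T$. The letters $c,C,d_0$ denote positive numerical constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

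## IV. Main Results

**Theorem 1.** *Let $\mu=\mathcal N(0,I_d)$ and $d\ge d_0$. Define*
$$\kappa=\min\Big\{1,\ \sigma+\frac dN\Big\},\qquad Q=\kappa\sqrt{\frac{d/N+\min\{\sigma,d/n\}}{n}},$$
$$r(\Delta)=\frac1n+\sqrt{\frac{\kappa+\min\{\Delta,d/n\}}{n}}+\frac{Q}{\Delta+\sqrt Q}.\tag{2}$$
*For all $N\ge n\ge1$, $\sigma\in[0,1]$ and $\Delta\in[0,1/2]$,*
$$\varepsilon^*(\Delta)\asymp\min\{1,r(\Delta)\}.$$
*Moreover, a single estimator $\hat\rho$, computed with $O(Nd)$ arithmetic operations, satisfies $|\hat\rho-\rho|\le Cr(\rho)$ with probability at least $0.9$ whenever $\rho\le1/2$.*

The rate behaves differently in three ranges of $\Delta$.

- **Small distance** ($\Delta\le\sqrt Q$). Here $r\asymp\sqrt Q+1/n$. This is the smallest distance that can be told apart from zero.
- **Moderate distance** ($\sqrt Q<\Delta\le\kappa$). Here $r\asymp Q/\Delta+\sqrt{\kappa/n}+1/n$. The measurement becomes more accurate as the tasks move apart.
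- **Large distance** ($\Delta>\max\{\kappa,\sqrt Q\}$). Here $r\asymp\sqrt{(\sigma+\min\{\Delta,d/n\})/n}+1/n$. Further source samples do not improve the rate.

Table I lists some special cases.

| Setting | $\Delta=0$ | $\Delta\asymp1$ |
|---|---|---|
| $N\le d$, any $\sigma$ | $(d/(Nn))^{1/4}$ | $(d/(Nn))^{1/2}$ |
| $N\ge d$, $\sigma=1$ | $\min\{n^{-1/4},\,d^{1/4}n^{-1/2}\}$ | $n^{-1/2}$ |
| $N\ge d$, $\sigma=0$ | $1/n+(d/N)^{3/4}n^{-1/4}$ | $\min\{n^{-1/2},\,\sqrt d/n\}$ |

TABLE I: Order of the minimax resolution, with entries capped at one.

**Remark 1.** *The resolution tends to zero if and only if $n\to\infty$ and $Nn/d\to\infty$. For noiseless labels and small $\varepsilon$, distinguishing $\rho=0$ from $\rho\ge\varepsilon$ is possible exactly when, up to constants,*
$$n\gtrsim1/\varepsilon\qquad\text{and}\qquad n\cdot\max\{N/d,\ (N/d)^3\}\gtrsim\varepsilon^{-4}.$$
*Once $N\ge d$, the required number of target labels therefore falls with the cube of the number of source labels, until it reaches $1/\varepsilon$.*

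One end of this tradeoff, $N\asymp d/\varepsilon$ and $n\asymp1/\varepsilon$, corresponds to training on the source and validating on the target. For general features, essentially nothing else is possible.

**Theorem 2.** *Let $\sigma=0$, $d\ge d_0$ and $0<\varepsilon\le0.99$. Consider distinguishing $\rho=0$ from $\rho\ge\varepsilon$.*

*(i) For every $\mu$, known or unknown, $N\ge Cd/\varepsilon$ and $n\ge C/\varepsilon$ suffice.*

*(ii) There is an explicit $\mu$ on $\mathbb R^d$ for which every test, even one that knows $\mu$, needs*
$$N\ge\frac{d^{\,1-C/\log\log d}}{\varepsilon}\qquad\text{and}\qquad n\ge\frac c\varepsilon.$$

Part (i) is standard, and the contribution is part (ii). Take $\varepsilon=0.99$. No similarity score computed from $d^{1-o(1)}$ labels and any amount of unlabeled data can then tell a perfect source from one whose labels are almost all reversed. For Gaussian features, $O(\sqrt d)$ labels suffice for this purpose. We do not know whether the factor $d^{C/\log\log d}$ can be removed.

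## V. Proofs

### A. Proof of the Upper Bound in Theorem 1

We may assume $n\ge4$. Let $G=\mathbb E[y\,\theta^Tx]$, which depends only on $\sigma$. It is bounded below, since $G\ge\mathbb E[Z\tanh(Z/2)]$ for $Z\sim\mathcal N(0,1)$. Given a unit vector $u$ and $m$ fresh samples from a task $\theta$, put
$$\hat\theta(u)=\frac1G\Big[\sqrt{2/\pi}\,u+\frac1m\sum_{i=1}^m\big(y_i-C_u(x_i)\big)x_i\Big].\tag{3}$$

**Lemma 1.** *Let $\tau=\sigma+\|u-\theta\|$. Then $\mathbb E\hat\theta(u)=\theta$ and*
$$\operatorname{Cov}\hat\theta(u)\preceq\frac{C\tau}m\big(I_d-\theta\theta^T+\tau^2\theta\theta^T\big).$$

*Proof.* Rotation invariance gives $\mathbb E[yx]=G\theta$ and $\mathbb E[C_u(x)x]=\sqrt{2/\pi}\,u$, so (3) is unbiased.

The covariance bound is immediate if $\|u-\theta\|>1/2$. Otherwise let $u_\perp$ be the component of $u$ orthogonal to $\theta$. If $y\ne C_u(x)$, then $|\theta^Tx|\le\max\{\sigma|\zeta|,|(u-\theta)^Tx|\}$. Hence
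$$|\theta^Tx|\le Y:=\sigma|\zeta|+2|u_\perp^Tx|.$$
We have $\mathbb EY^4\lesssim\tau^4$, and for $v\perp\theta$ the pair $(Y,v^Tx)$ is independent of $\theta^Tx$. Therefore
$$\mathbb E[1\{y\ne C_u(x)\}(v^Tx)^2]\le\mathbb E[Y(v^Tx)^2]\lesssim\tau\|v\|^2,$$
$$\mathbb E[1\{y\ne C_u(x)\}(\theta^Tx)^2]\le\mathbb EY^3\lesssim\tau^3.$$
These two bounds imply the claim. ∎

Write $D=\|\theta_S-\theta_T\|=2\sin(\pi\rho/2)$ and $\tau_D=\kappa+\min\{D,d/n\}+1/n$. Split each sample into four equal parts, discarding any remainder.

**Lemma 2.** *From the first two parts one can compute unit vectors $u_S,u_T$ such that, with probability at least $0.95$,*
$$\sigma+\|u_S-\theta_S\|\lesssim\kappa,\qquad\sigma+\|u_T-\theta_T\|\lesssim\tau_D.$$

*Proof.* For one task, start from any unit vector $u_0$. Let $u_{j+1}$ be the normalization of $\hat\theta(u_j)$, computed from $2^j$ fresh samples. Normalizing at most doubles the distance to $\theta$. By Lemma 1, the quantities $e_j=\sigma+\mathbb E\|u_j-\theta\|$ satisfy
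$$e_{j+1}\le\sigma+C\sqrt{de_j2^{-j}}\le\sigma+e_j/4+C^2d2^{-j}.$$
Induction gives $e_j\lesssim\sigma+d2^{-j}$. Run this iteration on the first part of each sample. By Markov's inequality, with probability at least $0.98$ the outputs $u_S$ and $u'$ satisfy $\|u_S-\theta_S\|\lesssim\kappa$ and $\|u'-\theta_T\|\lesssim\sigma+d/n$. One of them is then within $C\tau_D$ of $\theta_T$.

Let $u_T$ be whichever of $u_S,u'$ makes fewer mistakes on the second part of the target sample. The mistake probability $p$ of a vector $u$ differs from $\rho(u,\theta_T)\asymp\|u-\theta_T\|$ by at most $\text{Prob}\{|\theta_T^Tx|\le\sigma|\zeta|\}\lesssim\sigma$. By Chebyshev's inequality, its empirical frequency is within $p/2+C/n$ of $p$ with probability at least $0.99$. The claim follows. ∎

Condition on vectors $u_S,u_T$ that satisfy Lemma 2. Apply (3) to the last two parts to obtain independent estimates $\hat\theta_S,\hat\theta_S',\hat\theta_T,\hat\theta_T'$, with covariances $\Sigma_S$ and $\Sigma_T$. Define
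$$V=\begin{cases}2-2\hat\theta_S^T\hat\theta_T,&\sigma\le d/n,\\(\hat\theta_S-\hat\theta_T)^T(\hat\theta_S'-\hat\theta_T'),&\sigma>d/n.\end{cases}$$
In both cases $\mathbb EV=D^2$. In the first case,
$$\tfrac14\operatorname{Var}V=\theta_S^T\Sigma_T\theta_S+\theta_T^T\Sigma_S\theta_T+\operatorname{tr}(\Sigma_S\Sigma_T)\lesssim\frac{D^2\tau_D+\tau_D^3}{n}+\frac{d\kappa\tau_D}{Nn}.$$
The last term is at most $\tau_D^3/n$ if $N\ge d$, and at most $CQ^2$ if $N<d$. Since $\kappa^3/n\le Q^2$ in this case, we also have $\tau_D^3/n\lesssim Q^2+D^2\tau_D/n+n^{-4}$.

In the second case $\tau_D\asymp\kappa\asymp\sigma$, and
$$\operatorname{Var}V\lesssim D^2\sigma/n+d\sigma^2/n^2\lesssim D^2\tau_D/n+Q^2.$$
Chebyshev's inequality now shows that, with overall probability at least $0.9$,
$$|V-D^2|\le\mathcal E(D):=C\big(D\sqrt{\tau_D/n}+Q+n^{-2}\big).\tag{4}$$

*The test.* Let $D_0=2\sin(\pi\Delta/2)$, and reject when $V>D_0^2+\mathcal E(D_0)$. Since $\mathcal E$ is increasing, the test accepts on the event (4) if $\rho\le\Delta$.

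Suppose instead that $D=D_0+h$ with $h\ge C'r(D_0)$. Then
$$h\ge C'/n,\qquad hD\ge C'Q/2,\qquad\sqrt{\tau_D/n}\le r(D_0)+\sqrt{h/n}.$$
For large $C'$ these give $2\mathcal E(D)<hD\le D^2-D_0^2$, so the test rejects on (4). For $\Delta\le1/2$ and $\rho\ge\Delta$ we have $D-D_0\gtrsim\rho-\Delta$ and $r(D_0)\asymp r(\Delta)$. Thus $\varepsilon^*(\Delta)\lesssim r(\Delta)$, and $\varepsilon^*(\Delta)\le1$ holds trivially.

*The estimator.* Clip $V$ to $[0,2]$, let $\hat D$ be its square root, and set $\hat\rho=\frac2\pi\arcsin(\hat D/2)$. For $\rho\le1/2$, the event (4) implies
$$|\hat\rho-\rho|\lesssim\min\big\{\mathcal E(D)/D,\ \sqrt{\mathcal E(D)}\big\}\lesssim r(\rho).$$
For the last inequality, use the first entry when $D\ge\sqrt Q+1/n$ and the second otherwise. Each sample enters a bounded number of vector operations, which gives the running time. ∎

### B. Indistinguishability Lemmas

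Throughout this subsection and the next, $\mu=\mathcal N(0,I_d)$. For two priors on $(\theta_S,\theta_T)$, we write $\mathrm{TV}$ for the total variation distance between the resulting laws of the data.

**Lemma 3.** *For any two priors, $\mathrm{TV}$ at noise level $\sigma$ is at most $\mathrm{TV}$ at noise level zero.*

*Proof.* A logistic variable has the law of $UZ$, where $Z\sim\mathcal N(0,1)$ and $U>0$ is independent of $Z$ [22]. Given a noiseless sample $(x',y)$, draw $U$ and $g\sim\mathcal N(0,I_d)$, and set $x=(x'+\sigma Ug)/\sqrt{1+\sigma^2U^2}$. Given $U$, the vector $x$ is standard Gaussian, and $x'$ is a positive multiple of $x+\sigma Ug'$ for an independent standard Gaussian $g'$. Hence $(x,y)$ follows (1). This transformation does not depend on $\theta$. ∎

Put $k=d-1$ and $\theta(w)=(1,w)/\|(1,w)\|$ for $w\in\mathbb R^k$. In the next two lemmas $v\in\mathbb R^k$ is fixed, $\xi\sim\mathcal N(0,\Gamma)$, and
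$$\Phi_\tau(\Gamma):=\sqrt{n/\tau^3}\,\operatorname{tr}\Gamma+(n/\tau)\|\Gamma\|_F.$$
Both proofs use the Gaussian interpolation identity
$$\mathbb E\Psi(v+\xi)-\Psi(v)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Gamma\nabla^2\Psi(v+\sqrt s\,\xi)\big)\,ds.\tag{5}$$

**Lemma 4.** *Let $\sigma>0$ and fix $\theta_S$. The priors $\theta_T=\theta(v)$ and $\theta_T=\theta(v+\xi)$ satisfy $\mathrm{TV}\lesssim\Phi_\sigma(\Gamma)$.*

*Proof.* Let $\ell$ be the logistic function, $z=x^T\theta(w)$ and $p=\ell(yz/\sigma)$. With derivatives taken in $w$, put $g=\nabla p/p$ and $h=\operatorname{tr}(\Gamma\nabla^2p)/p$. Both have mean zero under $\theta(w)$. Applying (5) to the target likelihood gives
$$\mathrm{TV}\le\sup_w\mathbb E\Big|\sum_ih_i+\sum_{i\ne j}g_i^T\Gamma g_j\Big|.$$
Write $\vartheta=(1,w)$, $\theta=\theta(w)$ and $x_\perp=x-z\theta$. Then $x_\perp$ is independent of $z$, $\|\vartheta\|\ge1$, and
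$$\nabla_\vartheta z=\frac{x_\perp}{\|\vartheta\|},\qquad\nabla_\vartheta^2z=-\frac{\theta x_\perp^T+x_\perp\theta^T+z(I_d-\theta\theta^T)}{\|\vartheta\|^2}.$$
We also have $|\ell''|\le\ell'$, $\sum_{y=\pm1}\ell'(yt)^2/\ell(yt)\le e^{-|t|}$, and $\mathbb E[(1+z^2)e^{-|z|/\sigma}]\lesssim\sigma$. It follows that $\mathbb Egg^T\preceq C\sigma^{-1}I_k$ and $\mathbb Eh^2\lesssim\sigma^{-3}(\operatorname{tr}\Gamma)^2$. The two sums therefore have second moments at most $Cn\sigma^{-3}(\operatorname{tr}\Gamma)^2$ and $Cn^2\sigma^{-2}\|\Gamma\|_F^2$. ∎

This bound becomes vacuous as $\sigma\to0$, where the likelihood is discontinuous. The next lemma shows that uncertainty about the parameter can take the place of label noise.

**Lemma 5.** *Let $\sigma\in[0,1]$, $\tau\in(0,1]$, and let $W\sim\mathcal N(0,\tau^2I_k/k)$ be independent of $\xi$. Either let $\theta_S=\theta(W)$ and $M=N$, or fix $\theta_S$ and let $M=n$. The priors $\theta_T=\theta(W+v)$ and $\theta_T=\theta(W+v+\xi)$ satisfy*
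$$\mathrm{TV}\lesssim\Phi_\tau(\Gamma)+M\tau/d.$$

*Proof.* By Lemma 3 we may take $\sigma=0$. We may also assume $M\tau\le k$. If $\theta_S$ is fixed, the source sample carries no information and we discard it.

Write $x_i=(\tau t_i,\sqrt k\,a_i)$ and $W=\tau w/\sqrt k$, so that $a_i\sim\mathcal N(0,I_k/k)$ and $w\sim\mathcal N(0,I_k)$. The labels are the signs of
$$z_i=t_i+a_i^Tw+1\{i\text{ is a target sample}\}\,a_i^Tu.\tag{6}$$
Under the first prior $u$ is fixed. Under the second it has an added $\mathcal N(0,\Lambda)$ term, where $\Lambda=k\Gamma/\tau^2$. With $m=n\tau$,
$$\Phi:=\Phi_\tau(\Gamma)=\big(\sqrt m\operatorname{tr}\Lambda+m\|\Lambda\|_F\big)/k.$$

*Step 1: a translation-invariant experiment.* Take $\lceil4N\tau L\rceil$ source points (none if $\theta_S$ is fixed) and $\lceil4n\tau L\rceil$ target points. Let $t_i$ be uniform on the circle $\mathbb R/L\mathbb Z$, identified with $[-L/2,L/2)$. Compute (6) modulo $L$, and reveal $(t_i,a_i,\operatorname{sign}z_i)$.

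Suppose each point is retained with probability $e^{-\tau^2t_i^2/2}$. As $L\to\infty$, the retained counts converge to Poisson variables with means at least $10N$ and $10n$. So for large $L$, enough points are retained with probability at least $1/2$, and this event is independent of the parameters. On this event, the first $N$ and $n$ retained points converge in total variation to the original data under either prior. It therefore suffices to prove the bound for the circle experiment, uniformly for large $L$.

In that experiment, for every fixed $u$, the $z_i$ are i.i.d. uniform and independent of $w$ and of all the $a_i$.

*Step 2: marking the points near the boundary.* Fix a smooth function $\chi$ with values in $[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Define
$$q_\pm(z)=1\{\operatorname{sign}z=\pm1\}\,\chi\big(\operatorname{dist}(z,\{0,L/2\})\big)^4,\qquad q_0=1-q_+-q_-.$$
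Give each point an independent mark $\omega_i\in\{+,-,0\}$ with probabilities $q_\omega(z_i)$, and let $J=\{i:\omega_i=0\}$. Outside $J$ the mark determines the label. Each point lies in $J$ with probability at most $4/L$, so
$$\text{Prob}\{|J|>k/4\}\lesssim M\tau/d.\tag{7}$$

For $j\notin J$ put $g_j=(q_{\omega_j}'/q_{\omega_j})(z_j)$ and $h_j=(q_{\omega_j}''/q_{\omega_j})(z_j)$. Given $J$, these pairs are independent of one another, of $w$, and of all the $a_i$. Derivatives integrate to zero on the circle. The ratios $(q_\pm')^2/q_\pm$ and $(q_\pm'')^2/q_\pm$ are bounded and vanish outside a set of length $4$. Hence
$$\mathbb E[g_j\mid J]=\mathbb E[h_j\mid J]=0,\qquad\mathbb E[g_j^2+h_j^2\mid J]\lesssim1/L.\tag{8}$$

*Step 3: removing the discontinuity.* Let $F$ be any function of the data with values in $[0,1]$, and let $\varphi$ be the density of $w$. For fixed $(t_i,a_i)_i$, define
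$$\Psi(u)=\sum_{\omega:\,|J|\le k/4}\int F\,\varphi(w)\prod_iq_{\omega_i}(z_i)\,dw.$$
By (7), the mean of $\Psi(u)$ differs from that of $F$ by $O(M\tau/d)$.

Fix $\omega$. Let $A$ be the matrix with rows $a_i^T$, $i\in J$, which has full row rank almost surely. Let $A_T$ be the same matrix with its source rows set to zero. Put $P=A^\dagger A_T$, where $A^\dagger$ is the pseudoinverse, with $P=0$ if $J$ is empty. Substituting $w=\tilde w-Pu$ gives
$$z_i=t_i+a_i^T\tilde w\quad(i\in J),\qquad z_j=t_j+a_j^T\tilde w+a_j^TP_ju\quad(j\notin J),$$
where $P_j=-P$ for source points and $P_j=I_k-P$ for target points.

After this substitution no label depends on $u$, and so neither does $F$. Thus $\Psi$ is smooth with bounded derivatives. Put $H=P\Lambda P^T$ and $H_j=P_j\Lambda P_j^T$. Differentiating twice and substituting back gives
$$\operatorname{tr}(\Lambda\nabla^2\Psi(u))=\mathbb E_{w,\omega}\big[F\,1\{|J|\le k/4\}\,\Xi\big],$$
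where, with all sums taken over indices outside $J$,
$$\Xi=(w^THw-\operatorname{tr}H)+2\sum_jg_j\,w^TP\Lambda P_j^Ta_j+\sum_{i\ne j}g_ig_j\,a_i^TP_i\Lambda P_j^Ta_j+\sum_jh_j\,a_j^TH_ja_j.$$
By (5), it remains to show that for every $u$, averaging now over all variables,
$$\mathbb E\big[\Xi^2\,1\{|J|\le k/4\}\big]\lesssim\Phi^2.\tag{9}$$

*Step 4: the second moment.* Condition on $J$ and $A$, and put $b=\sum_{j\notin J}\|H_j\|_F/(kL)$. The Cauchy–Schwarz inequality gives $\|P_i\Lambda P_j^T\|_F^2\le\|H_i\|_F\|H_j\|_F$, and likewise with $P,H$ in place of $P_i,H_i$. By (8), the second moments of the four terms of $\Xi$ are at most constant multiples of
$$\|H\|_F^2,\qquad b\|H\|_F,\qquad b^2,\qquad\frac1{k^2L}\sum_{j\notin J}(\operatorname{tr}H_j)^2.$$
For source points $H_j=H$, and for target points $H_j\preceq2\Lambda+2H$. There are $O(M\tau L)$ points in total and $O(mL)$ target points. Using $M\tau\le k$ and $(\operatorname{tr}H)^2\le k\|H\|_F^2$, we obtain
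$$\mathbb E[\Xi^2\mid J,A]\lesssim\|H\|_F^2+\Phi^2.$$

Next, $\|H\|_F\le\|A^\dagger\|^2\|A_T\Lambda A_T^T\|_F$. A $j\times k$ standard Gaussian matrix $X$ with $2\le j\le k$ satisfies [23, Proposition A.3]
$$\text{Prob}\{\|X^\dagger\|\ge t\}\le\Big(\frac{e\sqrt k}{(k-j+1)t}\Big)^{k-j+1}.$$
Hence $\mathbb E[\|A^\dagger\|^8\mid J]\lesssim1$ when $|J|\le k/4$. The case $|J|=1$ follows by adding a row.

The diagonal entries of $A_T\Lambda A_T^T$ have $L^4$ norm $O(\operatorname{tr}\Lambda/k)$, and the other entries have $L^4$ norm $O(\|\Lambda\|_F/k)$. Let $\nu$ be the number of target points in $J$. The Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E[\|H\|_F^2\mid J]\lesssim\frac{\nu(\operatorname{tr}\Lambda)^2+\nu(\nu-1)\|\Lambda\|_F^2}{k^2}.$$
Since $\nu$ is binomial with mean $O(m)$, the right side has mean $O(\Phi^2)$. This proves (9). ∎

### C. Proof of the Lower Bound in Theorem 1

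Suppose two priors have the following three properties:

- under the first, $\rho\le\Delta$ with probability at least $0.99$;
- under the second, $\rho\ge\Delta+\varepsilon$ with probability at least $0.4$;
- $\mathrm{TV}\le0.2$.

Then $\varepsilon^*(\Delta)\ge\varepsilon$, because a successful test would reject with probability at most $0.11$ under the first prior and at least $0.36$ under the second. We construct such priors for each part of (2). Fix a unit vector $e\in\mathbb R^k$.

*Step 1: terms that remain when the source is known.* We show that
$$\varepsilon^*(\Delta)\gtrsim\frac1n+\sqrt{\frac\sigma n}+\sqrt{\frac{\min\{\Delta,d/n\}}n}.\tag{10}$$
For the first term, rotate $\theta_T$ away from $\theta_S$ so that $\rho$ increases from $\Delta$ to $\Delta+0.2/n$. Some noiseless target label changes with probability at most $0.2$, and Lemma 3 applies.

For the second term we may assume $n\sigma\ge1$. Apply Lemma 4 with $\theta_S=(\cos\pi\Delta,-e\sin\pi\Delta)$, $v=0$ and $\Gamma=c(\sigma/n)ee^T$. Then $\Phi_\sigma(\Gamma)\le2c$. When $e^T\xi\ge0$, the perturbed angle is $\pi\Delta+\arctan(e^T\xi)$. This gives the term.

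For the third term put $\tau=c_1\min\{\Delta,d/n\}$. We may assume $n\tau\ge1$. Apply Lemma 5 with the fixed source $\theta_S=(\cos\alpha,-e\sin\alpha)$, $v=0$, $\Gamma=\eta^2ee^T$ and $\eta=c_2\sqrt{\tau/n}$. It gives $\mathrm{TV}\lesssim c_2^2+c_1$.

Let $\gamma(w)$ be the angle between $\theta_S$ and $\theta(w)$. This function is 1-Lipschitz. Therefore $|\mathbb E\gamma(W)-\alpha|\le\tau$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\gamma(W)\le\tau^2/k$. By continuity we can choose $\alpha\in[0.9\pi\Delta,1.1\pi\Delta]$ with $\mathbb E\gamma(W)=\pi\Delta-10\tau/\sqrt k$. Then, with probability at least $0.99$,
$$\pi\Delta-20\tau/\sqrt k\le\gamma(W)\le\pi\Delta.$$
Differentiating $\cos\gamma=(\cos\alpha-e^Tw\sin\alpha)/\sqrt{1+\|w\|^2}$ shows that $\partial_e\gamma=1+O(c_1)\ge1/2$ on the ball $\|w\|\le20\tau$. With probability at least $0.4$, the last display holds together with $\|W\|\le10\tau$ and $0.1\eta\le e^T\xi\le10\eta$. On this event
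$$\gamma(W+\xi)\ge\pi\Delta-20\tau/\sqrt k+\eta/20.$$
Since $\tau/\sqrt k\le\sqrt{2c_1\tau/n}$, choosing $c_2$ small and then $c_1$ much smaller than $c_2^2$ proves (10).

*Step 2: small samples.* We show that, for a sufficiently small $c_0\le1/8$ and $N<c_0d$,
$$\varepsilon^*(\Delta)\gtrsim\min\Big\{1,\frac Q{\Delta+\sqrt Q}\Big\}.\tag{11}$$
Here $Q\asymp\sqrt{d/(Nn)}$, and by Lemma 3 we may bound $\mathrm{TV}$ with noiseless labels. Take independent $g,g'\sim\mathcal N(0,I_d/d)$, and let $\theta_S,\theta_T$ be the normalizations of $g$ and $g\cos\alpha+g'\sin\alpha$. With probability at least $0.99$ their angle lies in $[(1-\delta)\alpha,(1+\delta)\alpha]$, where $\delta=C/\sqrt d$.

Given the feature matrices $X_S,X_T$, the labels are the signs of a centered Gaussian vector with covariance
$$\Sigma_\alpha=\frac1d\begin{bmatrix}X_SX_S^T&\cos\alpha\,X_SX_T^T\\\cos\alpha\,X_TX_S^T&X_TX_T^T\end{bmatrix}.$$
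This is a convex combination of $\Sigma_0$ and $\Sigma_\pi$, which have the same eigenvalues. Since $N+n\le d/4$, the standard bound on the least singular value of a Gaussian matrix gives $\Sigma_\alpha\succeq I/16$ for all $\alpha$, except with probability $e^{-d/32}$. On that event the KL divergence between two such Gaussians is $O(\|\Sigma_\alpha-\Sigma_{\alpha'}\|_F^2)$. Pinsker's inequality yields
$$\mathrm{TV}\le C|\cos\alpha-\cos\alpha'|\sqrt{Nn/d}+e^{-d/32}.$$

Choose $\alpha=\pi\Delta/(1+\delta)$ and $\alpha'^2=\alpha^2+s$, where $s=c\min\{1,Q\}$. Then $\mathrm{TV}\le0.2$ for a small $c$ that does not depend on $c_0$. Under the second prior,
$$(\pi\rho)^2\ge(\pi\Delta)^2(1-4\delta)+s/2$$
with probability at least $0.99$. Since $Q\ge1/(c_0\sqrt d)$, the right side exceeds $(\pi\Delta)^2+s/4$ when $c_0$ is small and $d_0$ is large. Thus $\rho-\Delta\gtrsim s/(\Delta+\sqrt s)$, which is (11).

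*Step 3: large samples.* We prove (11) for $N\ge c_0d$ and $\Delta\le c_3\kappa$, where $c_3\le1/8$ is chosen last. Let $\theta_S=\theta(W)$, with $W$ specified as follows.

- If $\sigma\ge d/N$, take $\tau=\sigma$ and $W=0$, and use Lemma 4.
- If $\sigma<d/N$, take $\tau=c_4\kappa$, so that $N\tau/d\le2c_4$, and use Lemma 5.

In both cases put
$$s=c_5\min\{\tau^{3/2}/\sqrt n,\ \tau\sqrt d/n\},\qquad\Gamma=sI_k/k.$$
Then $s\asymp Q$, and $\mathrm{TV}\le0.2$ for small $c_4,c_5$. We may assume $n\tau\ge1$, since otherwise $\sqrt Q\lesssim1/n$ and (10) suffices.

The angle $\gamma$ between $\theta(W)$ and $\theta(W+b)$ satisfies
$$\tan^2\gamma=\frac{(1+\|W\|^2)\|b\|^2-(W^Tb)^2}{(1+\|W\|^2+W^Tb)^2}.$$
For fixed $\|b\|\le2$, with probability at least $0.99$ the angle is acute and $\tan^2\gamma$ lies between $(1-\delta)\lambda\|b\|^2$ and $(1+\delta)\lambda\|b\|^2$. Here $(\lambda,\delta)=(1,0)$ in the first case and $(\lambda,\delta)=((1+\tau^2)^{-1},C\tau/\sqrt k)$ in the second.

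Choose $v$ with $(1+\delta)\lambda\|v\|^2=\tan^2\pi\Delta$. The first prior then has $\rho\le\Delta$ with probability at least $0.99$. Under the second prior, $v^T\xi\ge0$ and $s/2\le\|\xi\|^2\le2s$ hold together with probability at least $0.49$. So with probability at least $0.4$,
$$\tan^2\gamma\ge(1-2\delta)\tan^2\pi\Delta+s/8\ge\tan^2\pi\Delta+s/10.$$
The last inequality is trivial in the first case. In the second it holds for small $c_3$, because $n\tau\le d$ gives $s\ge c_5\tau^2/\sqrt d$. It follows that $\rho^2-\Delta^2\gtrsim s$, which gives (11).

*Step 4: combining the bounds.* Suppose $N\ge c_0d$ and $\Delta>c_3\kappa$. Then $d/N\lesssim\min\{\Delta,d/n\}$ and $Q/\Delta\lesssim\sqrt{(\sigma+d/N)/n}$, so (10) covers every term of (2).

In all other cases (11) holds and $\Delta\le\kappa$. Only the term $\sqrt{\kappa/n}$ remains. It is covered by (10) if $\sigma\ge d/N$ or $\kappa\le1/n$. Otherwise $Q\gtrsim\kappa^{3/2}/\sqrt n$, and
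$$\frac Q{\Delta+\sqrt Q}\gtrsim\min\{Q/\kappa,\sqrt Q\}\gtrsim\sqrt{\kappa/n}.$$
This completes the proof of Theorem 1. ∎

### D. Proof of Theorem 2

*Part (i).* Homogeneous halfspaces have VC dimension $d$, so the one-inclusion predictor trained on the source has expected source error $O(d/N)$ [24]. For $N\ge Cd/\varepsilon$, this error is at most $\varepsilon/4$ with probability at least $0.95$. The target error is then at most $\varepsilon/4$ if $\rho=0$, and at least $3\varepsilon/4$ if $\rho\ge\varepsilon$. Counting mistakes on $C/\varepsilon$ target samples separates the two cases.

*Part (ii).* We need two polynomial threshold functions that are opposite on a long interval but almost equal after Gaussian smoothing. Let $U_K$ be the Chebyshev polynomial defined by $U_K(\cos\phi)=\sin((K+1)\phi)/\sin\phi$. Put $R=K^{1/8}$ and
$$f(t)=\operatorname{sign}U_K(t/R),\qquad g(t)=\operatorname{sign}\big((t^2-R^2)U_K(t/R)\big).$$
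Apart from finitely many points, $g=-f$ on $[-R,R]$ and $g=f$ elsewhere.

**Lemma 6.** *If $K$ is large and $t$ is Gaussian with any mean and with variance $v\ge K^{-1/2}$, then the laws of $f(t)$ and $g(t)$ are within $K^{-K/9}$ in total variation.*

*Proof.* Let $\psi$ be the density of $t$. The distance equals $|\int_{-R}^Rf\psi|$.

We use the classical fact that $f$ is orthogonal on $[-R,R]$ to every polynomial $p$ of degree less than $K$. To check it, substitute $t=R\cos\phi$. The function $p(R\cos\phi)\sin\phi$ is a combination of $\sin\phi,\dots,\sin K\phi$, whereas the sine series of $\operatorname{sign}\sin((K+1)\phi)$ contains only frequencies that are multiples of $K+1$.

Fourier inversion gives $\sup|\psi^{(K)}|\le v^{-(K+1)/2}\,\mathbb E|Z|^K\le v^{-(K+1)/2}\sqrt{K!}$. Subtracting from $\psi$ its Taylor polynomial of degree $K-1$ at zero, we obtain
$$\Big|\int_{-R}^Rf\psi\Big|\le\frac{2(R/\sqrt v)^{K+1}}{\sqrt{K!}}\le2K^{3(K+1)/8}\Big(\frac eK\Big)^{K/2}\le K^{-K/9}.\qquad∎$$

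*The feature distribution.* Let $K$ be the smallest positive even integer with $K^{K/10}\ge d$. Then $K=O(\log d/\log\log d)$, and
$$B:=\lfloor d/4^{K+1}\rfloor\ge d^{\,1-C/\log\log d}.$$
There are $\binom{2K+2}K\le4^{K+1}$ monomials of degree at most $K+2$ in $K$ variables. Reserve $B$ disjoint blocks of coordinates in $\mathbb R^d$, each indexed by these monomials.

Let $p=\varepsilon/0.99$. With probability $1-p$, set $x=0$. Otherwise choose a block $b$ uniformly, draw $z\sim\mathcal N(0,I_K)$, write the monomials of $z$ in block $b$, and set all other coordinates to zero. This defines $\mu$, which depends only on $d$ and $\varepsilon$.

*The priors.* Draw independent $w_1,\dots,w_B\sim\mathcal N(0,I_K/K)$. The labelings $f(w_b^Tz)$ and $g(w_b^Tz)$ are signs of polynomials of degree at most $K+2$ in each block, so both are linear classifiers of $x$. Under the first prior both tasks use $f$, and $\theta_S=\theta_T$. Under the second prior the source uses $f$ and the target uses $g$. In that case
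$$\mathbb E[1-\rho/p]=\text{Prob}\{|w_b^Tz|\ge R\}\le R^{-2}.$$
By Markov's inequality, $\rho\ge0.99p=\varepsilon$ with probability at least $0.99$ for large $K$.

*Indistinguishability.* Assume $(N+n)p\le B$. Pass from the first law of the data to the second by switching the target labels from $f$ to $g$ one at a time. Consider the switch at sample $i$. It has no effect unless $x_i\ne0$, which has probability $p$.

Suppose $x_i\ne0$. Condition on all features, and on $t_j=w_{b_j}^Tz_j$ for every other nonzero sample $j$ of either task. This fixes all other labels. The conditional law of $t_i$ is Gaussian with variance
$$v=\frac1K\operatorname{dist}\big(z_i,\ \operatorname{span}\{z_j:j\ne i,\ b_j=b_i\}\big)^2.$$
The probability that at least $K/2$ other samples fall in block $b_i$ is at most
$$\frac{((N+n)p/B)^{K/2}}{(K/2)!}\le K^{-K/9}.$$
If fewer do, then $Kv$ is chi-squared with at least $K/2$ degrees of freedom. The Chernoff bound $\text{Prob}\{\chi_m^2\le am\}\le(ea)^{m/2}$, valid for $0<a<1$, shows that $v<K^{-1/2}$ then has probability at most $(2eK^{-1/2})^{K/4}\le K^{-K/9}$. Outside these two events Lemma 6 applies.

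Each switch therefore changes the law of the data by at most $3pK^{-K/9}$. Since $np\le B\le K^{K/10}$,
$$\mathrm{TV}\le3npK^{-K/9}\le3K^{-K/90}.$$
This is below $0.2$ for $d\ge d_0$. By the criterion at the start of Section V-C, a successful test needs $(N+n)p>B$, and hence $N>B/(2p)$. This is the claimed bound on $N$ after adjusting $C$.

Finally, the two laws differ only in the labels of nonzero target samples, so $\mathrm{TV}\le np$ for every $N$. A successful test therefore also needs $n\ge c/\varepsilon$. ∎

## References

[1] S. M. Mousavi Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Statistical minimax lower bounds for transfer learning in linear binary classification," in *IEEE International Symposium on Information Theory*, 2022.

[2] S. M. Mousavi Kalan, Z. Fabian, A. S. Avestimehr, and M. Soltanolkotabi, "Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks," in *NeurIPS*, 2020.

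[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan, "A theory of learning from different domains," *Machine Learning*, vol. 79, pp. 151–175, 2010.

[4] S. Hanneke and S. Kpotufe, "On the value of target data in transfer learning," in *NeurIPS*, 2019.

[5] A. Achille et al., "Task2Vec: Task embedding for meta-learning," arXiv:1902.03545, 2019.

[6] S. Sun, H. H. Zhang, and J. C. Watkins, "Quantifying data similarity using cross learning," arXiv:2510.10866, 2025.

[7] D. Hsu and A. Mazumdar, "On the sample complexity of parameter estimation in logistic regression with normal design," in *COLT*, 2024.

[8] F. Kuchelmeister and S. van de Geer, "Finite sample rates for logistic regression with small noise or few samples," arXiv:2305.15991, 2023.

[9] J. Chen and A. Mazumdar, "Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design," arXiv:2608.17260, 2026.

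[10] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, vol. 101, pp. 269–284, 2014.

[11] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *NeurIPS*, 2018.

[12] Z. Guo, W. Wang, T. T. Cai, and H. Li, "Optimal estimation of co-heritability in high-dimensional linear models," arXiv:1605.07244, 2016.

[13] M.-F. Balcan, E. Blais, A. Blum, and L. Yang, "Active property testing," in *FOCS*, 2012.

[14] N. Harms, "Testing halfspaces over rotation-invariant distributions," in *SODA*, 2019.

[15] X. Chen, A. De, Y. Huang, S. Nadimpalli, R. A. Servedio, and T. Yang, "Sublinear-query relative-error testing of halfspaces," arXiv:2604.01557, 2026.

[16] B. Bhattacharya and G. Valiant, "Testing closeness with unequal sized samples," in *NeurIPS*, 2015.

[17] E. Blais, R. Ferreira Pinto Jr., and N. Harms, "VC dimension and distribution-free sample-based testing," in *STOC*, 2021.

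[18] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio, "Distribution-free halfspace testing with samples," arXiv:2608.11346, 2026.

[19] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," in *FOCS*, 2022.

[20] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[21] I. Diakonikolas and D. M. Kane, "Near-optimal statistical query hardness of learning halfspaces with Massart noise," in *COLT*, 2022.

[22] L. A. Stefanski, "A normal scale mixture representation of the logistic distribution," *Statistics & Probability Letters*, vol. 11, pp. 69–70, 1991.

[23] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, pp. 217–288, 2011.

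[24] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, pp. 248–292, 1994.
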